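# The Round Complexity of Confederated ADMM with Random Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Confederated learning (CFL) trains a model over a decentralized network of edge servers, each serving its own users. In the CFL-ADMM algorithm of Wang, Fang, Li, Yuan and Ling, each user uploads with probability $\alpha$ per round, and the known guarantee is an $O(1/k)$ rate for averaged iterates. We determine how far this guarantee can be improved for smooth, strongly convex losses with condition number $\kappa$. On a ring of $l$ servers, the optimally tuned algorithm needs

$$
\Theta\Big(\frac{\sqrt\kappa}{\alpha}+\sqrt\kappa\,l+\Big(\frac{\kappa l^2}{\alpha^3}\Big)^{1/4}+\Big(\frac{\kappa^2l^2}{\alpha^4}\Big)^{1/5}\Big)
$$

rounds per constant-factor reduction of the mean-square error. The lower bound holds for $\alpha\le 1/2$ and $\kappa\ge700$, and covers all penalties and all diagonal proximal weights. The upper bound extends to every connected graph, with explicit parameters. The last two terms show that the costs of scheduling and of decentralization do not simply add. We also prove that the proximal condition of the original analysis forces $\Omega(\sqrt\kappa/\alpha^2)$ rounds.

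## I. Introduction

A single server can coordinate only a limited number of wireless devices. The CFL framework [1] therefore divides the users among several edge servers (ESs) that communicate over a graph. Its algorithm, CFL-ADMM, saves uplink traffic by selecting each user with a small probability $\alpha$ in each round. All multipliers are still updated in every round, with a step damped by $\alpha$. This damping, and a proximal condition of the same order as that of [1], appear earlier in the randomized primal-dual method of Gao, Xu and Zhang [2].

The analysis in [1] gives an $O(1/k)$ rate for a time average. Its experiments use smooth, strongly convex losses and report the last iterate, which converges much faster. The follow-up work [3] names the sublinear guarantee and the difficulty of tuning as drawbacks of CFL-ADMM, and turns to a gradient method. This leaves open how fast CFL-ADMM can be when its parameters are chosen as well as possible.

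Existing results do not settle this question. Xu and Zhang [4] prove a linear rate for a variant of [2], but they require a strongly convex objective on the second block, which is absent in CFL. Linear rates for synchronous decentralized ADMM, some of them tight, are given in [5]–[8], and tree networks are treated in [9]. These works do not quantify the effect of random user selection. On the side of lower bounds, tuned centralized ADMM needs order $\sqrt\kappa$ iterations [10], and decentralized first-order methods need order $\sqrt{\kappa\chi}$ rounds on the worst graph with condition number $\chi$ [11]. For decentralized finite sums, the optimal time is the sum of a sampling cost and a network cost [12]. These results suggest the additive complexity $\sqrt\kappa/\alpha+\sqrt{\kappa\chi}$.

In this paper, we show that no tuning of CFL-ADMM attains this complexity, and we find the correct one up to absolute constants. It has two further terms, which couple $\alpha$ with the network and can dominate by polynomial factors. To our knowledge, the matching upper bound is also the first linear rate for CFL-ADMM. The proofs use two classical ideas: bounds on the frequencies of a string in terms of its mass and length [13], and Datko's derivation of exponential decay from summability [14].

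Section II collects standard facts, and Section III recalls the algorithm. The two main theorems are stated in Section IV and proved in Sections V and VI. Section VII concludes.

## II. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Norms are Euclidean or spectral, $\|v\|_M^2\triangleq v^TMv$, and $M^\dagger$ is the pseudoinverse. Symbols introduced inside a proof are local to it.

### A. Properties of Convex Functions

If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $g=\nabla f(x)-\nabla f(x')$, then strong monotonicity and cocoercivity [15] give

$$
2\langle g,x-x'\rangle\ge\mu\|x-x'\|^2+\|g\|^2/L. \tag{1}
$$

### B. Commonly Used Matrix Facts

Let $K$ be symmetric and $W\succ0$. The eigenvalues $a_1\le a_2\le\cdots$ of the pencil $(K,W)$ are those of $W^{-1/2}KW^{-1/2}$. They obey the min–max principle for the quotient $v^TKv/v^TWv$. Adding a positive semidefinite matrix of rank at most two to $K$ moves the $i$th eigenvalue into $[a_i,a_{i+2}]$ [16].

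We also use the matrix form of Rouché's theorem. Let $F_0$ and $E$ be holomorphic matrix functions near a closed rectangle, with $\|F_0^{-1}\|\|E\|<1$ on its boundary. Then $\det(F_0+E)$ and $\det F_0$ have equally many zeros inside. This follows by applying the argument principle to $\det(F_0+tE)$ for $0\le t\le1$.

## III. Confederated Learning

### A. Problem Formulation

There are $l\ge2$ ESs on a connected graph, and the $i$th ES serves a nonempty set $S_i$ of users. User $j\in S_i$ holds a $\mu$-strongly convex loss $f_{ij}:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. Let $\kappa\triangleq L/\mu$. The CFL problem is

$$
\min_{x,y}\ f(x)\triangleq\sum_{i,j}f_{ij}(x_{ij})\quad\text{s.t.}\quad x=H^Ty,\quad Ay=0. \tag{2}
$$

Here $H^T$ copies $y_i$ to the users of ES $i$, and $A$ is the incidence matrix of the graph tensored with $I_n$. The optimal stacked vector is denoted by $x^*$.

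Put $N\triangleq HH^T$. Let $\nu_{\max}$ and $\nu_{\min}$ be the largest and smallest positive eigenvalues of $N^{-1}A^TA$, and let $\chi\triangleq\nu_{\max}/\nu_{\min}$. A ring with equal cell sizes $|S_i|$ has $\chi\asymp l^2$.

### B. The CFL-ADMM Algorithm

All variables start at zero. In each round, every user is selected independently with probability $\alpha$. With exact local solves, the algorithm of [1] is

$$
\begin{aligned}
\hat x^k&=\arg\min_x\ f(x)+\tfrac{\sigma_1}{2}\|x-H^Ty^k+\lambda^k/\sigma_1\|^2,\\
x_{ij}^{k+1}&=\hat x_{ij}^k\ \text{ if the user is selected, and }x_{ij}^k\text{ otherwise},\\
y^{k+1}&=\arg\min_y\ \tfrac{\alpha\sigma_1}{2}\big\|x^{k+1}-H^Ty+\tfrac{\lambda^k}{\alpha\sigma_1}\big\|^2+\tfrac{\sigma_2}{2}\big\|Ay+\tfrac{\beta^k}{\sigma_2}\big\|^2+\tfrac{\sigma_2}{2}\|y-y^k\|^2_{D-A^TA},\\
\lambda^{k+1}&=\lambda^k+\alpha\sigma_1(x^{k+1}-H^Ty^{k+1}),\qquad \beta^{k+1}=\beta^k+\sigma_2Ay^{k+1}.
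\end{aligned}\tag{3}
$$

We omit the modified final server step of [1], which does not affect $x$. The matrix $D$ is diagonal, so that the ESs need only one exchange with their neighbors per round.

A *tuning* is any triple $(\sigma_1,\sigma_2,D)$ with $\sigma_1,\sigma_2>0$, $D$ diagonal and $\alpha\sigma_1N+\sigma_2D\succ0$. The last requirement says only that $y^{k+1}$ is well defined. The analysis in [1] further assumes

$$
D\succeq\frac1\alpha\Big(\frac1{\alpha^2}-1\Big)\frac{\sigma_1}{\sigma_2}N+\frac34A^TA. \tag{4}
$$

### C. A Normal Form

In both proofs, we divide $f,\mu,L,\lambda$ by $\sigma_1$ and write $y$ in place of $H^Ty$. Define

$$
\Pi\triangleq H^TN^{-1}H,\qquad B\triangleq\tfrac{\sigma_2}{\sigma_1}H^TN^{-1}A^TAN^{-1}H,\qquad Q\triangleq\tfrac{\sigma_2}{\sigma_1}H^TN^{-1}DN^{-1}H-B.
$$

The orthogonal projector $\Pi$ averages within each cell. Also let

$$
b^k\triangleq\sigma_1^{-1}H^TN^{-1}A^T\beta^k,\qquad r^k\triangleq x^k-y^k,\qquad\Delta^k\triangleq y^k-y^{k-1},
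$$

with $y^{-1}=y^0$ and $b^{-1}=b^0$. The optimality conditions of (3) give, for $k\ge0$,

$$
\begin{aligned}
\nabla f(\hat x^k)&=y^k-\lambda^k-\hat x^k,&\qquad \Pi\lambda^k&=b^k+Q\Delta^k,\\
\lambda^{k+1}&=\lambda^k+\alpha r^{k+1},& b^k&=b^{k-1}+By^k.
\end{aligned}\tag{5}
$$

Taking differences of $\Pi\lambda^k$ yields

$$
\alpha\Pi r^{k+1}=By^{k+1}+Q(\Delta^{k+1}-\Delta^k). \tag{6}
$$

## IV. Convergence Analysis

Fix the network, $\alpha,\mu,L$ and a tuning. The *round complexity* $\tau$ is the infimum of all $t>0$ such that $\mathbb E\|x^k-x^*\|^2=O(e^{-k/t})$ for every admissible choice of losses. The implied constant may depend on the losses, and $\tau=\infty$ if no such $t$ exists. Define

$$
\mathcal T\triangleq\frac{\sqrt\kappa}{\alpha}+\sqrt{\kappa\chi}+\Big(\frac{\kappa\chi}{\alpha^3}\Big)^{1/4}+\Big(\frac{\kappa^2\chi}{\alpha^4}\Big)^{1/5}. \tag{7}
$$

**Theorem 1.** *Consider a ring of $l\ge3$ ESs with equal cell sizes. Let $0<\alpha\le1/2$ and $\kappa\ge700$. Then every tuning satisfies $\tau\gtrsim\mathcal T$. Every tuning that obeys (4) also satisfies $\tau\gtrsim\sqrt\kappa/\alpha^2$.*

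**Theorem 2.** *Consider any connected graph, any cell sizes, $0<\alpha\le1$ and $\kappa\ge1$. Choose*

$$
\sigma_1=\alpha\mu\mathcal T,\qquad\sigma_2=\frac{L}{\nu_{\min}\mathcal T},\qquad D=2\nu_{\max}N. \tag{8}
$$

*Then, for an absolute constant $C$ and all $k\ge0$,*

$$
\mathbb E\|x^k-x^*\|^2\le C\mathcal T\exp\Big(-\frac{k}{C\mathcal T}\Big)\Big(\|x^*\|^2+\frac{\|\nabla f(x^*)\|^2}{\mu L}\Big). \tag{9}
$$

*In particular, $\tau\lesssim\mathcal T$.*

### A. Discussions

Both coupling terms in (7) are needed. Take a ring with $\alpha=1/l$. For fixed $\kappa$, the additive estimate has order $l$, whereas the third term has order $l^{5/4}$. For $\kappa=l$, the first three terms have order $l^{3/2}$, whereas the fourth has order $l^{8/5}$.

The theorems also give the trade-off between latency and uplink traffic. In $\tau$ rounds, a user uploads $U\triangleq\alpha\tau$ times on average. Theorem 1 states that

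$$
U\gtrsim\sqrt\kappa,\qquad\tau\gtrsim\sqrt\kappa\,l,\qquad\tau U^3\gtrsim\kappa l^2,\qquad\tau U^4\gtrsim\kappa^2l^2. \tag{10}
$$

Conversely, Theorem 2 with $\alpha=U/\tau$ meets every pair of budgets $U\le\tau$ satisfying (10), up to constants. For fixed $\kappa$, using $O(l)$ rounds therefore costs $\Omega(l^{1/3})$ uploads per user, and using $O(1)$ uploads costs $\Omega(l^2)$ rounds. Under (4), we have $U\gtrsim\sqrt\kappa/\alpha$, so the number of uploads grows without bound as $\alpha\to0$. Under (8), it is $O(\sqrt\kappa)$ for all sufficiently small $\alpha$.

The coupling terms come from the iteration (3), and other algorithms for CFL can avoid them. To see this, group the rounds into blocks of length $\lceil1/\alpha\rceil+l$. In the first part of a block, each user is selected at least once with probability at least $1/2$. In the second part, the ESs compute an exact average around the ring. One block thus simulates one round on the complete graph, where $\chi=1$. By Theorem 2, this scheme has round complexity $O(\sqrt\kappa(1/\alpha+l))$.

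The following intuition is not used in the proofs. Equation (6) is a wave equation for the server variables. The network damps an oscillation of frequency $\omega$ at a rate of about $\omega^2$. The users respond only once in about $1/\alpha$ rounds, so their damping falls off like $\omega^{-2}$ for $\omega\gg\alpha$. Oscillations of intermediate frequency escape both effects. The main difficulty in Theorem 1 is to show that no nonuniform $D$ removes this obstruction.

## V. Proof of Theorem 1

The proof has three parts. Part I relates $\tau$ to the singular points of a matrix function. Part II extracts restrictions on the tuning from the real axis. Part III constructs a complex singular point, which gives the coupling terms. We may assume $\tau<\infty$.

### A. Part I

In the normal form, take

$$
f_{ij}(x)=\tfrac h2x^2-\theta_ix,\qquad h\in\{\mu,L\},\quad\theta\in\mathbb R^l.
$$

It suffices to treat $n=1$, since (3) splits over coordinates for separable losses. The expected iterates are constant within cells, so we view them as vectors in $\mathbb R^l$. Let $\Lambda$ be the ring Laplacian, and set

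$$
\gamma\triangleq\frac{\sigma_2}{\sigma_1|S_1|},\qquad K\triangleq\gamma\Lambda+\alpha I,\qquad W\triangleq\gamma D+\alpha I,\qquad c\triangleq\frac1{1+h}.
$$

On these vectors, $B=\gamma\Lambda$ and $Q=W-K$. The matrix $W\succ0$ is diagonal and independent of $h$. We call $W_{ii}$ the *mass* of ES $i$, and let $m\triangleq\operatorname{tr}(W)/l$.

Let $X=\sum_kz^{-k}\mathbb Ex^k$, $Y=\sum_kz^{-k}\mathbb Ey^k$ and $s=z-1$. Since $\hat x^k=c(\theta+y^k-\lambda^k)$, equations (5) and (6) give, for large $|z|$,

$$
(s+\alpha)X=\alpha c\Big(\frac zs\theta+Y-\frac{\alpha z}{s}(X-Y)\Big),\qquad\alpha z^2X=\big(s^2W+(1+2s)K\big)Y.
$$

Define

$$
p(s)\triangleq s^2+\alpha s+\alpha^2cz,\qquad\psi(s)\triangleq\frac{\alpha^2cz^2(s+\alpha z)}{p(s)},\qquad F(s)\triangleq s^2W+(1+2s)K-\psi(s)I.
$$

Rearranging, we obtain

$$
p(s)X=\alpha c(s+\alpha z)Y+\alpha cz\theta,\qquad F(s)Y=\frac{\alpha^2cz^3}{p(s)}\theta. \tag{11}
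$$

A user remains unselected for $k$ rounds with probability $(1-\alpha)^k\ge e^{-2\alpha k}$. Any instance with $x^*\ne0$ thus gives $\tau\ge1/(2\alpha)$. Hence $d_0\triangleq1/(4\tau)\le\alpha/2$.

**Lemma 1.** *For both values of $h$, $F(s)$ is invertible whenever $s\ne0$, $p(s)\ne0$, and either $\operatorname{Re}s\ge-d_0$ or $s\in(-\infty,-2]$.*

*Proof.* By the definition of $\tau$, $X$ extends holomorphically to $\{|z|>e^{-2d_0},\ z\ne1\}$ for every $\theta$. The stated points lie in this set, because $1-d_0>e^{-2d_0}$. They also satisfy $s+\alpha z\ne0$, since this expression vanishes only at $s=-\alpha/(1+\alpha)\in(-2,-\alpha/2)$. The first equation in (11) therefore continues $Y$ holomorphically to these points, and the second remains valid there. As $\theta$ is arbitrary, $F(s)$ is onto. ∎

On $(-\infty,-2]$ we have $p>0$, and $F(s)/s^2\to W\succ0$ as $s\to-\infty$. Lemma 1 therefore gives $F(-2)=4W-3K-\psi(-2)I\succ0$. Moreover,

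$$
|\psi(-2)|=\frac{\alpha^2c(2+\alpha)}{4-2\alpha-\alpha^2c}<\alpha.
$$

Reading off the diagonal entries, we conclude that

$$
W\succeq\gamma I. \tag{12}
$$

### B. Part II

For $u>0$, write $F(-u)=G(u)-\varphi(u)I$, where

$$
G(u)\triangleq u^2W+(1-2u)\gamma\Lambda,\qquad\varphi(u)\triangleq\alpha u^2+\frac{\alpha u(1-u)^2(\alpha(1-c)-u)}{p(-u)}.
$$

Let $g_1(u)\le g_2(u)$ be the two smallest eigenvalues of $G(u)$. They are positive for $0<u\le1/4$. As $u\to0$, we have $g_1=O(u^2)$ and $\varphi\sim hu$, while $g_2$ has a positive limit. By continuity and Lemma 1,

$$
0<g_1(u)<\varphi(u)<g_2(u) \tag{13}
$$

for all $u\in(0,d_0]$ before the first zero of $p(-u)$, if there is one.

*1) Restrictions on the penalty.* We claim that

$$
d_0\le2\alpha\min\{c,1-c\}. \tag{14}
$$

This is immediate if $1/4\le c\le3/4$.

If $c<1/4$, then $p(-2\alpha c)=\alpha^2c(4c-1-2\alpha c)<0$. Thus $p(-u)$ has a first zero below $2\alpha c<\alpha(1-c)$, and $\varphi\to+\infty$ there. By (13), $d_0$ is smaller than this zero.

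If $c>3/4$, then $0<p(-u)\le\alpha^2$ on $[0,\alpha/2]$. At $u=2\alpha(1-c)<\alpha/2$,

$$
\varphi(u)=\alpha u^2\Big(1-\frac{(1-u)^2}{2p(-u)}\Big)\le\alpha u^2\Big(1-\frac98\Big)<0.
$$

So (13) forces $d_0<u$, and (14) follows.

Put $d\triangleq d_0/16=1/(64\tau)$. Applying (14) to both values of $h$ gives

$$
d\le\frac{\alpha}{32},\qquad d\le\frac{\alpha\mu}8,\qquad d\le\frac{\alpha}{8(1+L)}. \tag{15}
$$

For $0<u\le d$, (14) also gives $\frac{55}{64}\alpha^2c\le p(-u)\le\alpha^2c$ and $u\le\alpha(1-c)/8$. Since $(1-c)/c=h$, it follows that

$$
hu/2\le\varphi(u)\le2hu. \tag{16}
$$

*2) Restrictions on the masses.* Let $J$ be an arc of consecutive ESs with total mass $M_J$. Let $E_J(v)$ be the sum of $(v_i-v_{i+1})^2$ over its $|J|-1$ edges. Some entry on $J$ has square at most $M_J^{-1}\sum_JW_{ii}v_i^2$, and any two entries differ by at most $\sqrt{|J|E_J(v)}$. Hence

$$
\sum_{i\in J}v_i^2\le2|J|^2E_J(v)+\frac{2|J|}{M_J}\sum_{i\in J}W_{ii}v_i^2. \tag{17}
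$$

Taking all the ESs as $J$ gives $g_1(u)\ge\frac14\min\{mu^2,\gamma/l^2\}$.

On the span of the vectors $(\cos(2\pi i/l))_i$ and $(\sin(2\pi i/l))_i$, we have $v_i^2\le2\|v\|^2/l$ and $v^T\Lambda v\le40\|v\|^2/l^2$. Thus $g_2(u)\le2mu^2+40\gamma/l^2$.

Now use (13) and (16), first with $h=\mu$ and then with $h=L$. For all $0<u\le d$,

$$
\min\{mu^2,\gamma/l^2\}<8\mu u,\qquad Lu<4mu^2+80\gamma/l^2.
$$

If $mu^2=\gamma/l^2$ for some such $u$, these inequalities give $\kappa<672$, contrary to assumption. Taking $u=d$, we therefore obtain

$$
md^2l^2<\gamma,\qquad md<8\mu,\qquad Ldl^2<84\gamma. \tag{18}
$$

By (12), $\gamma\le m$. So (15) and (18) imply

$$
\kappa d^2\lesssim\alpha^2,\qquad\kappa l^2d^2\lesssim1. \tag{19}
$$

These are the first two terms of the lower bound.

If (4) holds, then $m\ge\alpha^{-3}-\alpha^{-1}\ge\frac34\alpha^{-3}$. Multiplying $md<8\mu$ by $Ld\le\alpha/8$ gives $\kappa d^2\le\frac43\alpha^4$. This proves the second assertion of Theorem 1.

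### C. Part III

Fix $h=L$, so that $c=1/(1+L)$.

**Lemma 2.** *There is an absolute constant $\varepsilon>0$ such that $dl^2\ge10^4$ implies $\alpha^2c>\varepsilon\gamma d^2$.*

*Proof.* Suppose that $\alpha^2c\le\varepsilon\gamma d^2$, where $\varepsilon\le10^{-3}$ will be chosen below. Since $d\le\alpha c/8$, this gives $\alpha\le\varepsilon\gamma d$. We construct a singular point of $F$ that Lemma 1 forbids.

*1) Finding a frequency.* Let $j=\lceil100/\sqrt d\rceil\le l$. Partition the ring into arcs with between $j$ and $2j$ ESs. Let $J$ be an arc of least mass $M$. Cut the edges at its ends, of which there are at most two. Consider the resulting block $(\gamma\Lambda_J+\alpha I,W_J)$ of the pencil, where $\Lambda_J$ is a path Laplacian.

If $\sum_JW_{ii}v_i=0$, then zero lies between the extreme entries of $v$, so $v_i^2\le2jE_J(v)$ on $J$. The second eigenvalue of the block is therefore at least $\gamma/(2jM)$.

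The fourth eigenvalue of $\Lambda_J$ is $4\sin^2(3\pi/(2|J|))\le9\pi^2/j^2$. By (12), the fourth eigenvalue of the block is at most $9\pi^2/j^2+\alpha/\gamma\le d/100$.

The cut pencil thus has three eigenvalues between these bounds. Restoring the edges adds a positive semidefinite matrix of rank at most two. Hence $(K,W)$ has an eigenvalue $\omega^2$, with $\omega>0$, such that

$$
\frac{d^2}{2}<\frac{\gamma}{2jM}\le\omega^2\le\frac d{100}. \tag{20}
$$

The first inequality uses $j\le l$, $M\le lm$ and (18).

Every arc of the partition has mass at least $M\ge\gamma/(2j\omega^2)$. Summing (17) over the arcs gives $\|v\|^2\le(8j^2/\gamma)\,v^T(K+\omega^2W)v$. Consequently,

$$
\|(K+\omega^2W)^{-1}\|\lesssim\frac1{\gamma d}. \tag{21}
$$

*2) Counting nearby frequencies.* Let $q=\lceil4\omega/d\rceil$. By (20), $q\le6\omega/d$. Mark one ES and walk once around the ring. Mark the current ES whenever leaving it unmarked would create an unmarked run with more than $l/q$ ESs or with mass above $lm/q$. Each of these two events occurs fewer than $q$ times, so there are fewer than $2q$ marks.

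Let $v\ne0$ vanish at the marks. On each run, apply the Cauchy–Schwarz inequality starting from the preceding mark. Summing over the runs and using (18), we obtain

$$
v^TWv\le\frac{l^2m}{q^2}v^T\Lambda v<\frac{v^TKv}{q^2d^2}\le\frac{v^TKv}{16\omega^2}.
$$

Therefore at most $2q\le12\omega/d$ eigenvalues $a_i$ of $(K,W)$ satisfy $a_i\le16\omega^2$. We call these eigenvalues *low*.

*3) Choosing a contour.* Let $F_0(s)\triangleq s^2W+(1+2s)K$. A low eigenvalue contributes to $\det F_0$ the zeros

$$
s_i^\pm=-a_i\pm\mathrm i\sqrt{a_i-a_i^2},\qquad 0<a_i\le0.16d.
$$

The intervals of radius $d/100$ around the numbers $\operatorname{Im}s_i^+$ have total length at most $0.24\omega$. We can therefore choose $\omega_-\in[\omega/4,\omega/2]$ and $\omega_+\in[3\omega/2,2\omega]$ outside all of them. The rectangle

$$
\mathcal R\triangleq\{s:\ |\operatorname{Re}s|\le d/2,\ \omega_-\le\operatorname{Im}s\le\omega_+\}
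$$

contains the zero $-\omega^2+\mathrm i\omega\sqrt{1-\omega^2}$ in its interior.

Let $s\in\partial\mathcal R$. For a low $a_i$, we have $|s-s_i^+|\ge d/100$ and $|s-s_i^-|\ge\omega/4$. For any other $a_i$, the bounds $|s|^2\le4.5\omega^2$ and $|1+2s|\ge63/64$ give $|s^2+(1+2s)a_i|\ge a_i/2$. In both cases,

$$
\frac{a_i+\omega^2}{|s^2+(1+2s)a_i|}\lesssim\frac\omega d.
$$

Simultaneous diagonalization of $K$ and $W$ gives a real matrix $\Psi$ with

$$
\Psi\Psi^T=(K+\omega^2W)^{-1},\qquad F_0(s)^{-1}=\Psi\operatorname{diag}\Big(\frac{a_i+\omega^2}{s^2+(1+2s)a_i}\Big)\Psi^T.
$$

By (21), $\|F_0(s)^{-1}\|\lesssim\omega/(\gamma d^2)$ on $\partial\mathcal R$.

*4) Combining.* Appendix A shows that $p\ne0$ and $|\psi|\lesssim\alpha^2c/\omega$ on $\mathcal R$. Thus

$$
|\psi(s)|\,\|F_0(s)^{-1}\|\lesssim\frac{\alpha^2c}{\gamma d^2}\le\varepsilon\qquad\text{on }\partial\mathcal R.
$$

For a small enough absolute $\varepsilon$, the left side is below one. By Rouché's theorem, $F=F_0-\psi I$ is singular somewhere in $\mathcal R$. This contradicts Lemma 1. ∎

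To finish the proof of Theorem 1, we show that

$$
\kappa l^2d^4\lesssim\alpha^3,\qquad\kappa^2l^2d^5\lesssim\alpha^4. \tag{22}
$$

If $dl^2<10^4$, both bounds follow from $\kappa d^2\lesssim\alpha^2$ and $d\le\alpha$. Otherwise, Lemma 2 and (18) give $L(1+L)l^2d^3\lesssim\alpha^2$. By (15), $L=\kappa\mu\ge\kappa d/\alpha$. Substituting this into the terms $L$ and $L^2$ gives the two bounds, respectively.

Since $d=1/(64\tau)$ and $\chi\asymp l^2$, (19) and (22) yield $\tau\gtrsim\mathcal T$. ∎

## VI. Proof of Theorem 2

We define an energy and show that its expected sum over all future rounds is at most $C\mathcal T$ times its current expectation. Part I bounds the user variables, Part II the network multiplier, and Part III the server oscillations.

### A. Part I

Let $w\triangleq\sigma_2\nu_{\max}/\sigma_1$. Under (8), $Q=2w\Pi-B$, and the positive eigenvalues of $B$ lie in $[w/\chi,w]$. In particular, $w\Pi\preceq Q\preceq2w\Pi$. The normalized constants are

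$$
\mu=\frac1{\alpha\mathcal T},\qquad L=\frac\kappa{\alpha\mathcal T},\qquad w=\frac{\kappa\chi}{\alpha\mathcal T^2}.
$$

By (7), they satisfy

$$
\frac{1+L}{\alpha}\le2\mathcal T,\quad\alpha w\le1,\quad\frac{L\chi}{w}=\mathcal T,\quad\frac{\chi}{\alpha w}\le\mathcal T^2,\quad\frac{w(1+L)}{\alpha^2}\le2\mathcal T^2. \tag{23}
$$

Only the last relation uses the coupling terms.

Subtract $x^*$ from $x,\hat x,y$, subtract $\lambda^*=-\nabla f(x^*)$ from $\lambda$, and subtract $\Pi\lambda^*$ from $b$. We keep the same symbols for the differences. The linear identities in (5) and (6) are unchanged. The blocks of $\lambda^*$ sum to zero, so $b^k$ remains in the range of $B$. The vector $g^k\triangleq y^k-\lambda^k-\hat x^k$ is now a gradient difference, to which (1) applies.

Define $z^k\triangleq\lambda^k+x^k-\alpha r^k$, $\delta^k\triangleq\Delta^{k+1}-\Delta^k$, and

$$
V^k\triangleq\|z^k\|^2+\|r^k\|^2+\alpha\|b^{k-1}\|_{B^\dagger}^2+\alpha\|y^{k-1}\|_Q^2+\alpha^{-1}\big(\|y^k\|_B^2+\|\Delta^k\|_Q^2\big).
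$$

Let $\mathbb E_k$ denote expectation given the first $k$ rounds. Appendix B shows that

$$
\mathbb E_k\Big[V^{k+1}+\frac w\alpha\|\delta^k\|^2\Big]+\alpha\mu\|\hat x^k\|^2+\frac\alpha L\|g^k\|^2\le V^k. \tag{24}
$$

Put $\Phi^k\triangleq V^k+\|\lambda^k\|^2$, and note that $\|x^k\|^2+\|y^k\|^2\lesssim\Phi^k$.

Fix any round and relabel it as round $0$. The estimates below do not use the initialization. Write

$$
\Phi\triangleq\mathbb E\Phi^0,\qquad[v]^2\triangleq\sum_{k\ge0}\mathbb E\|v^k\|^2,
$$

and define $[v]_M$ likewise. Summing (24) gives

$$
[\hat x]^2\le\mathcal T\Phi,\qquad[g]^2\le\frac L\alpha\Phi,\qquad\frac w\alpha[\delta]^2\le\Phi. \tag{25}
$$

The selection rule gives $\mathbb E_k\|x^{k+1}\|^2=(1-\alpha)\|x^k\|^2+\alpha\|\hat x^k\|^2$, so $[x]^2\lesssim\mathcal T\Phi$. For $k\ge1$, (5) gives $(1+\alpha)\lambda^k=\lambda^{k-1}+\alpha(x^k-\hat x^k-g^k)$. By convexity,

$$
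(1+\alpha)\|\lambda^k\|^2\le\|\lambda^{k-1}\|^2+\alpha\|x^k-\hat x^k-g^k\|^2,
$$

so $[\lambda]^2\lesssim\mathcal T\Phi$. Using $y=\hat x+g+\lambda$ and $\alpha w\le1$, we obtain

$$
[x]^2+[y]^2+[\lambda]^2+[r]^2+[z]^2+\alpha\sum_{k\ge0}\mathbb E\|y^{k-1}\|_Q^2\lesssim\mathcal T\Phi. \tag{26}
$$

In particular, $[\Delta]$ and $[b]$ are finite, so all boundary terms at infinity below vanish.

### B. Part II

Let $\pi^k\triangleq\Pi z^k+\alpha Qy^{k-1}$. Then $\|\pi^k\|^2\le2\|z^k\|^2+4\alpha\|y^{k-1}\|_Q^2$. Since $z^{k+1}=\lambda^k+x^{k+1}$, we have $\mathbb E_kz^{k+1}=z^k-\alpha(\lambda^k+g^k)$. By (5), this gives $\mathbb E_k\pi^{k+1}=\pi^k-\alpha(b^k+\Pi g^k)$. Consequently,

$$
\mathbb E_k\langle\pi^{k+1},B^\dagger b^k\rangle-\langle\pi^k,B^\dagger b^{k-1}\rangle=-\alpha\|b^k\|_{B^\dagger}^2-\alpha\langle g^k,B^\dagger b^k\rangle+\langle\pi^k,B^\dagger By^k\rangle.
$$

Sum over $k$, and use Young's inequality together with $\|B^\dagger\|\le\chi/w$. By (23), (25) and (26),

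$$
\alpha[b]_{B^\dagger}^2\lesssim\sqrt{\frac{\chi}{\alpha w}}\,\Phi+\frac{\alpha\chi}{w}[g]^2+[\pi][y]\lesssim\mathcal T\Phi. \tag{27}
$$

### C. Part III

*1) The server recursion.* We work on the range of $\Pi$, where $Q$ is invertible and commutes with $B$. Let $\rho^k\triangleq\Pi r^k$ and $\xi^k\triangleq\Pi(x^{k+1}-\mathbb E_kx^{k+1})$. The vectors $\xi^k$ are martingale differences, and $[\xi]^2\le\alpha[\hat x-x]^2\lesssim\alpha\mathcal T\Phi$. Since $\hat x-x=-(r+\lambda+g)$,

$$
\rho^{k+1}+\Delta^{k+1}=(1-\alpha)\rho^k+u^k,\qquad u^k\triangleq-\alpha\Pi(\lambda^k+g^k)+\xi^k. \tag{28}
$$

Set $X^k\triangleq(\rho^k;\ \alpha^{-1/2}B^{1/2}y^k;\ \alpha^{-1/2}Q^{1/2}\Delta^k)$, so that $\|X^k\|^2\le\Phi^k$. Equations (28), $y^{k+1}=y^k+\Delta^{k+1}$ and (6) become

$$
(I+J)X^{k+1}=GX^k+eu^k. \tag{29}
$$

Here $G=\operatorname{diag}((1-\alpha)I,I,I)$, $e=(I;0;0)$, and

$$
J=\begin{pmatrix}0&0&\sqrt\alpha\,Q^{-1/2}\\0&0&-B^{1/2}Q^{-1/2}\\-\sqrt\alpha\,Q^{-1/2}&Q^{-1/2}B^{1/2}&0\end{pmatrix}.
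$$

Since $J$ is skew-symmetric, $R\triangleq(I+J)^{-1}$ has norm at most one. We need two bounds for (29).

First, for any input and initial state, convexity gives $\|X^{k+1}\|^2\le\|X^k\|^2-\alpha\|\rho^k\|^2+\|u^k\|^2/\alpha$. Hence

$$
[\rho]^2\le\alpha^{-1}\mathbb E\|X^0\|^2+\alpha^{-2}[u]^2. \tag{30}
$$

Second, suppose that $X^0=0$ and $u=\xi$. Then $X^{k+1}=\sum_{j\le k}RM^{k-j}e\xi^j$, where $M\triangleq GR$. In a common eigenbasis of $B$ and $Q$, the recursion splits into blocks of size three. In each block, $MM^T\preceq G^2\preceq I-\alpha ee^T$. Telescoping gives $\alpha\sum_kM^kee^T(M^k)^T\preceq I$, and taking traces gives $\sum_k\|M^ke\|^2\le3/\alpha$. By the orthogonality of martingale differences,

$$
[X]^2\le3[\xi]^2/\alpha\lesssim\mathcal T\Phi. \tag{31}
$$

*2) Splitting the input.* Write $X=X_1+X_2+X_3$, where $X_i$ solves (29) with input

$$
u_1^k=-\alpha\Pi\big(g^k+(1-\alpha)^k\lambda^0\big),\qquad u_2^k=-\alpha\Pi\big(\lambda^k-(1-\alpha)^k\lambda^0\big),\qquad u_3^k=\xi^k.
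$$

We take $X_1^0=X^0$ and $X_2^0=X_3^0=0$. The corresponding components $\rho_i,\Delta_i$ satisfy the first equation of (28) with input $u_i$.

For the first part, (25), (30) and (23) give

$$
[\rho_1]^2+\alpha^{-2}[u_1]^2\lesssim\frac{1+L}{\alpha}\Phi\lesssim\mathcal T\Phi. \tag{32}
$$

For the second part, (26) and (30) give $\alpha^2[\rho_2]^2\le[u_2]^2\lesssim\alpha^2\mathcal T\Phi$. Since $u_2^0=0$, the differences $X_2^{k+1}-X_2^k$ also solve (29) from the zero state. Their input is

$$
u_2^{k+1}-u_2^k=-\alpha^2\Pi\big(r^{k+1}+(1-\alpha)^k\lambda^0\big).
$$

So (30) yields $\sum_k\mathbb E\|\rho_2^{k+1}-\rho_2^k\|^2\lesssim\alpha^2\mathcal T\Phi$. By (28), $[\Delta_2]^2\lesssim\alpha^2\mathcal T\Phi$.

For the third part, (31) gives $(w/\alpha)[\Delta_3]^2\lesssim\mathcal T\Phi$.

Let $v^k\triangleq u_1^k-\alpha\rho_1^k+\Delta_2^{k+1}+\Delta_3^{k+1}$. Since $\alpha w\le1$, these estimates show that

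$$
\Delta^{k+1}=\rho_1^k-\rho_1^{k+1}+v^k,\qquad\frac w\alpha[v]^2\lesssim\mathcal T\Phi. \tag{33}
$$

*3) Bounding the oscillations.* Take the inner product of (33) with $\Delta^{k+1}$ and sum by parts:

$$
\sum_{k\ge0}\mathbb E\|\Delta^{k+1}\|^2=\mathbb E\langle\Delta^0,\rho^0\rangle+\sum_{k\ge0}\mathbb E\langle\delta^k,\rho_1^k\rangle+\sum_{k\ge0}\mathbb E\langle\Delta^{k+1},v^k\rangle.
$$

Multiply by $w/\alpha$. Bound the middle sum by (25) and (32), and apply Young's inequality to the last sum. This gives

$$
\frac w\alpha[\Delta]^2\lesssim\Big(1+\sqrt{\frac w\alpha}+\frac{\sqrt{w(1+L)}}{\alpha}+\mathcal T\Big)\Phi\lesssim\mathcal T\Phi, \tag{34}
$$

where the final step uses the last relation in (23).

Next, take the inner product of (6) with $y^{k+1}$ and sum by parts:

$$
\sum_{k\ge0}\mathbb E\|y^{k+1}\|_B^2=\alpha\sum_{k\ge0}\mathbb E\langle r^{k+1},y^{k+1}\rangle+\mathbb E\langle Q\Delta^0,y^0\rangle+\sum_{k\ge0}\mathbb E\langle Q\Delta^k,\Delta^{k+1}\rangle.
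$$

By (23), (26) and (34),

$$
\alpha^{-1}[y]_B^2\lesssim\Phi+[r][y]+\sqrt{w/\alpha}\,\Phi+(w/\alpha)[\Delta]^2\lesssim\mathcal T\Phi. \tag{35}
$$

*4) Combining.* Equations (26), (27), (34) and (35) bound every term of $\sum_k\mathbb E\Phi^k$. The starting round was arbitrary. In the original numbering, we therefore have

$$
\Sigma_j\triangleq\sum_{k\ge j}\mathbb E\Phi^k\le C\mathcal T\,\mathbb E\Phi^j\qquad\text{for all }j\ge0.
$$

Thus $\Sigma_{j+1}=\Sigma_j-\mathbb E\Phi^j\le(1-1/(C\mathcal T))\Sigma_j$, and $\mathbb E\Phi^k\le C\mathcal T\exp(-k/(C\mathcal T))\Phi^0$.

At the zero initialization, $\Phi^0\lesssim\|x^*\|^2+(1+\alpha\chi/w)\|\nabla f(x^*)\|^2$, and $\alpha\chi/w=1/(\mu L)\ge1$. The ratio $\|\nabla f(x^*)\|^2/(\mu L)$ is unchanged by the normalization. This proves (9). ∎

## VII. Conclusions

We determined, up to absolute constants, the best linear rate that CFL-ADMM can guarantee in terms of $\alpha$, $\kappa$ and $\chi$, for $\alpha\le1/2$ and $\kappa\ge700$. Rings are worst-case graphs, and the explicit tuning (8) is optimal on them. Random scheduling and decentralization interact through two additional terms, which impose the trade-off (10) between rounds and uploads. For small $\alpha$, the optimal rate is attainable only outside the parameter range (4). The results concern constant parameters and exact local solves, and particular graphs may admit faster rates.

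## Appendix A: Bounding $\psi$ on $\mathcal R$

The roots of $p(s)=s^2+\alpha(1+\alpha c)s+\alpha^2c$ have product $\alpha^2c$ and sum in $[-3\alpha/2,-\alpha]$. If they are real, both are negative, and the larger modulus lies in $[\alpha/2,3\alpha/2]$. Otherwise, they have modulus $\alpha\sqrt c\le\alpha$ and real part at most $-\alpha/2$. In both cases, each root $s_0$ satisfies

$$
\operatorname{Re}s_0\le-|s_0|/2,\qquad|s_0|\ge\alpha c/2,
$$

and at least one root has modulus at least $\alpha/2$.

For $s\in\mathcal R$, we have $\operatorname{Re}s\ge-d/2\ge-\alpha c/16\ge-|s_0|/8$. Hence $|s-s_0|\ge3|s_0|/8$, which gives $|s|+|s_0|\le7|s-s_0|$. It follows that

$$
|p(s)|\ge|s|(|s|+\alpha/2)/49>0.
$$

Also, $|s+\alpha z|\le2(|s|+\alpha/2)$, $|z|\le2$ and $|s|\ge\omega/4$ on $\mathcal R$. Therefore $|\psi(s)|\lesssim\alpha^2c/\omega$.

## Appendix B: From (5) to (24)

We omit the superscript $k$. Let

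$$
\phi(v)\triangleq\|\lambda+v\|^2+\|v-y\|^2.
$$

Then $\phi(x^{k+1})=\|z^{k+1}\|^2+\|r^{k+1}+\Delta^{k+1}\|^2$. Since $\phi$ is separable over users, $\mathbb E_k\phi(x^{k+1})=(1-\alpha)\phi(x)+\alpha\phi(\hat x)$. Direct expansion gives

$$
\phi(\hat x)=\|\lambda+y\|^2-2\langle\lambda,y\rangle-2\langle g,\hat x\rangle,
$$

$$
(1-\alpha)\|\lambda+x\|^2+\alpha\|\lambda+y\|^2=\|z\|^2+\alpha(1-\alpha)\|r\|^2.
$$

Therefore

$$
\mathbb E_k\big[\|z^{k+1}\|^2+\|r^{k+1}+\Delta^{k+1}\|^2\big]=\|z\|^2+(1-\alpha^2)\|r\|^2-2\alpha\langle\lambda,y\rangle-2\alpha\langle g,\hat x\rangle. \tag{36}
$$

The cross terms are handled as in the classical convergence proof of ADMM, using $2\langle a,M(a-a')\rangle=\|a\|_M^2-\|a'\|_M^2+\|a-a'\|_M^2$. By (5),

$$
\begin{aligned}
2\langle\lambda,y\rangle&=2\langle b,B^\dagger(b-b^{k-1})\rangle+2\langle y,Q\Delta\rangle\\
&\ge\|b\|_{B^\dagger}^2-\|b^{k-1}\|_{B^\dagger}^2+\|y\|_Q^2-\|y^{k-1}\|_Q^2.
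\end{aligned}
$$

By (6),

$$
2\alpha\langle r^{k+1},\Delta^{k+1}\rangle\ge\|y^{k+1}\|_B^2-\|y\|_B^2+\|\Delta^{k+1}\|_Q^2-\|\Delta\|_Q^2+\|\delta\|_Q^2.
$$

Substitute both bounds into (36), and drop the nonnegative terms $\alpha^2\|r\|^2$ and $\|\Delta^{k+1}\|^2$. Applying (1) and $Q\succeq w\Pi$ gives (24).
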